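# Power Balance and Minimum Modulus: An Elementary Proof of the Decentralized Gain-Phase Stability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang et al. showed that a linearized multi-converter power system with stable, proper, real rational open-loop models is stable if, at every frequency including infinity, either a decentralized gain condition or a decentralized phase condition holds. Their proof rests on the mixed small gain-phase theorem. Later treatments use Davis–Wielandt shells, quadratic constraints, or the generalized Nyquist criterion. This paper proves the same statement, under the same hypotheses, directly from the definitions. A norm estimate and one scalar power balance exclude undamped oscillations. A minimum of the modulus of one determinant then excludes growing ones. No stability theorem is cited, and no multiplier, winding number, or continuity of roots is used. The analysis needed is compactness, the intermediate value theorem, and Taylor's formula.

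**Index Terms**—Decentralized stability conditions, matrix phases, minimum modulus, power converters, small signal stability, zero exclusion.

## I. Introduction

A modern grid may contain thousands of power converters with different controllers, which makes a closed-loop model of the whole system hard to obtain. Decentralized stability conditions avoid such a model by testing each converter against data computed from the network. Passivity and small gain are the classical tests, but a converter seldom passes either one at all frequencies.

Griggs, Anderson, and Lanzon [1] allowed the two tests to be used in different frequency bands, and a Nyquist treatment followed in [2]. Using the matrix phases of [3], Zhao, Chen, and Qiu [4] replaced passivity by a phase condition and obtained the mixed small gain-phase theorem. From it, Huang et al. derived decentralized conditions for multi-converter systems [5, Proposition IV.1]. Their argument computes the gains and phases of a block-diagonal matrix and leaves the stability question to [4], which in turn relies on results about integral quadratic constraints.

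These conditions have since been placed in more general frameworks. One separates Davis–Wielandt (DW) shells and applies the generalized Nyquist criterion [6]–[8]. Another uses frequency-wise quadratic constraints [9], [10]. A related certificate follows the closed-loop roots along a homotopy [11]. In each case, an exclusion argument on the imaginary axis is combined with a general theorem that carries it into the right half-plane.

This paper proves [5, Proposition IV.1] without any of these frameworks. As in [5], the open-loop systems are real rational, proper, and stable, and the conditions are imposed for all $\omega\in[0,\infty]$. The proof rests on two observations.

1. The three phase inequalities together say that any two terms of the complex power balance differ in argument by less than $\pi$. The terms therefore cannot cancel.
2. As the loop gain is raised from zero, the smallest modulus of the return-difference determinant over the right half-plane varies continuously. It can never take a small positive value, so it never reaches zero.

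The underlying ideas are classical. Scaling the loop gain is the homotopy of [12], also used in [4], [8], [10]. The power balance is an instance of Tellegen's theorem [13], and it is the computation behind numerical range separation [8]. The second observation is a form of the zero exclusion principle [14], and maximum principles have a long history in feedback theory [15]. Its Taylor step is the d'Alembert–Argand argument from the fundamental theorem of algebra [16]. The contribution is the short and complete proof obtained by combining these ideas. The stability conditions themselves are those of [5].

Section II describes the model, and Section III gives the definitions. Section IV states the conditions, which are proved in the appendices. Section V compares the proof with earlier ones, and Section VI concludes.

*Notation:* $A^*$ is the conjugate transpose of $A$, $\|x\|$ is the Euclidean norm, and $\otimes$ is the Kronecker product. The smallest eigenvalue of a matrix with real spectrum is $\lambda_1(\cdot)$. We write $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The set
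$$\Omega=\{s\in\mathbb C:\operatorname{Re}s\ge0\}\cup\{\infty\}$$
is compact in the Riemann sphere, and its boundary is $\Gamma=j\mathbb R\cup\{\infty\}$. The real rational functions or matrices with no pole in $\Omega$, that is, the proper stable ones, form the class $\mathcal{RH}_\infty$.

## II. Model of the Multi-Converter System

We use the small-signal model of [5]. Converter $i\in\{1,\dots,N\}$ has a $2\times2$ admittance $\mathbf Y_{\mathrm C,i}(s)$ in its local $dq$ frame and a capacity ratio $S_i>0$. The orthogonal matrix $R_i=e^{J\theta_i}$ rotates this frame into the global one. The Kron-reduced network has a $2N\times2N$ admittance $\mathbf Y_{\rm grid}(s)$. The system is the negative feedback loop of
$$
G_0=\operatorname{diag}\big(S_iR_i\mathbf Y_{\mathrm C,i}R_i^*\big)
\quad\text{and}\quad
Z_0=\mathbf Y_{\rm grid}^{-1}.
$$

Both sides are rescaled before the conditions are applied. Let $\mathbf S=\operatorname{diag}(S_i)$, let $\mathbf D=\operatorname{diag}(D_i)$ with $D_i>0$, and let
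$$F(s)=\big((s/\omega_0+\tilde\epsilon)I_2+J\big)^{-1},$$
where $\omega_0$ is the nominal frequency and $\tilde\epsilon$ is a chosen R/X ratio. Define
$$
\begin{aligned}
Y_i&=D_i\mathbf Y_{\mathrm C,i}F^{-1},\\
\widetilde{\mathbf Y}_{\rm grid}&=(\mathbf S^{-1/2}\otimes I_2)\,\mathbf Y_{\rm grid}\,(\mathbf S^{-1/2}\mathbf D\otimes F^{-1}).
\end{aligned}\tag{1}
$$
The matrix $Y_i$ is denoted by $\widetilde{\mathbf Y}_{\mathrm C,i}$ in [5]. Since $F$ commutes with each $R_i$, the loop by which [5] represents the multi-converter system is that of
$$
G=\operatorname{diag}\big(R_iY_iR_i^*\big)
\quad\text{and}\quad
Z=\widetilde{\mathbf Y}_{\rm grid}^{-1}.\tag{2}
$$
The two loops are related by
$$
ZG=P\,Z_0G_0\,P^{-1},\qquad P=\mathbf D^{-1}\mathbf S^{1/2}\otimes F.\tag{3}
$$

## III. Gains, Phases, and Feedback Stability

### A. Gains and phases of a matrix

The extreme gains $\overline\sigma(A)$ and $\underline\sigma(A)$ are the largest and smallest singular values of $A$.

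A square matrix $A$ is *sectorial* if $v^*Av\ne0$ for all $v\neq0$. Its *phases* are defined in [3], [5] by a factorization
$$A=T^*\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_n})\,T,$$
where $T$ is nonsingular and the largest and smallest $\phi_k$ satisfy $\overline\phi(A)-\underline\phi(A)<\pi$. The phases are fixed up to a common multiple of $2\pi$, and any choice is allowed below.

Since $v^*Av=\sum_k|(Tv)_k|^2e^{j\phi_k}$, the definition gives
$$
v\ne0\ \Longrightarrow\ v^*Av=re^{j\alpha}\ \text{ with } r>0,\ \ \alpha\in[\underline\phi(A),\overline\phi(A)].\tag{4}
$$
This is the only property of phases that we use.

### B. Stability of the closed loop

The loop of $G$ and $Z$ is *stable* if
$$
G\#Z=\begin{bmatrix}I\\G\end{bmatrix}(I+ZG)^{-1}\begin{bmatrix}I&Z\end{bmatrix}\in\mathcal{RH}_\infty.\tag{5}
$$
Let $G,Z\in\mathcal{RH}_\infty$. By Cramer's rule, (5) holds as soon as $\det(I+ZG)$ has no zero in $\Omega$.

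## IV. Decentralized Stability Conditions

**Proposition IV.1** (Gain and phase conditions [5]). *Let $Y_1,\dots,Y_N,Z\in\mathcal{RH}_\infty$. Suppose that for each $\omega\in[0,\infty]$, with all matrices evaluated at $j\omega$, **either***

*i) the **gain** condition*
$$
\max_i\overline\sigma(Y_i)\;\overline\sigma(Z)<1\tag{6}
$$
*holds, **or***

*ii) the **phase** condition*
$$
\begin{cases}
\text{a) }\ \max_i\overline\phi(Y_i)<\pi-\overline\phi(Z),\\
\text{b) }\ \min_i\underline\phi(Y_i)>-\pi-\underline\phi(Z),\\
\text{c) }\ Z\text{ and all }Y_i\text{ are sectorial},\\
\text{d) }\ \max_i\overline\phi(Y_i)-\min_i\underline\phi(Y_i)<\pi
\end{cases}\tag{7}
$$
*holds. Then the multi-converter system $G\#Z$ is stable.*

*Proof:* See Appendix A. ∎

This is the full statement of [5, Proposition IV.1]. There, (6) is written as $\max_i\overline\sigma(Y_i)<\underline\sigma(\widetilde{\mathbf Y}_{\rm grid})$, whose right side equals $1/\overline\sigma(Z)$. Condition c) is stated there for $\widetilde{\mathbf Y}_{\rm grid}$, which makes $Z$ sectorial because $Z^*=Z^*\widetilde{\mathbf Y}_{\rm grid}Z$. Sectoriality of the $Y_i$ is implicit in [5], where a non-sectorial matrix has an unbounded phase area. Nothing is assumed about the sets of frequencies on which i) and ii) hold, except that they cover $[0,\infty]$.

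The proof also covers the loop before rescaling. By (3),
$$\det(I+\tau ZG)=\det(I+\tau Z_0G_0)$$
for every scalar $\tau$, and Appendix A shows that for $\tau=1$ this function has no zero in $\Omega$. Hence $G_0\#Z_0$ has no pole at any point of $\Omega$ where $G_0$ and $Z_0$ are finite.

One may also assume $G_0,Z_0\in\mathcal{RH}_\infty$ in place of $Y_i,Z\in\mathcal{RH}_\infty$, and conclude that $G_0\#Z_0$ is stable. Indeed, Step 1 of the proof uses only the values $Y_i(j\omega)$ and $Z(j\omega)$, which must be finite for (6) or (7) to make sense. Step 2 uses only the determinant above.

The special case of a uniform network follows as in [5]. If all lines have the R/X ratio $\tilde\epsilon$, then $\mathbf Y_{\rm grid}=\mathbf B_{\rm r}\otimes F$, where $\mathbf B_{\rm r}$ is the reduced grounded Laplacian of the line susceptances.

**Corollary IV.2** (Identical R/X ratio [5]). *Let $\mathbf Y_{\rm grid}=\mathbf B_{\rm r}\otimes F$ with $\mathbf B_{\rm r}$ symmetric positive definite. Let $\mathbf D=I$ and $Y_1,\dots,Y_N\in\mathcal{RH}_\infty$. Then $G\#Z$ is stable if for each $\omega\in[0,\infty]$, **either***

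*i) $\max_i\overline\sigma(Y_i(j\omega))<\mathrm{gSCR}:=\lambda_1(\mathbf S^{-1}\mathbf B_{\rm r})$, **or***

*ii) all $Y_i(j\omega)$ are sectorial, and their phases lie in a common subinterval of $(-\pi,\pi)$ of length less than $\pi$.*

*Proof:* See Appendix B. ∎

The only complex analysis in Appendix A is a Taylor expansion, which amounts to the maximum modulus principle for one real rational function. The following example shows that this principle is already contained in the statement being proved.

**Example 1** (A single converter). Take $N=1$ and $Y_1=gI_2$ with a scalar $g\in\mathcal{RH}_\infty$. Take a constant $Z=aI_2+bJ$ with $a,b\in\mathbb R$, and put $z=a+jb$. Then
$$\overline\sigma(Z)=|z|,\qquad \det(I+ZG)=(1+zg)(1+\bar zg).$$
Suppose that $|g(s_0)|>\max_\Gamma|g|$ at some $s_0\in\Omega$. The choice $z=-1/g(s_0)$ satisfies (6) at every frequency, yet produces a closed-loop pole at $s_0$. Thus Proposition IV.1 implies $\max_\Omega|g|=\max_\Gamma|g|$ for every $g\in\mathcal{RH}_\infty$.

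## V. Comparison with Multiplier-Based and Nyquist-Based Proofs

The table lists what each route has to establish or cite, starting from the definitions in Section III.

| Route | On the imaginary axis | From the axis to the half-plane |
|---|---|---|
| Original proof [5], through [4] | Gains and phases of block-diagonal matrices; a switched multiplier and two matrix inequalities | Stability results for integral quadratic constraints |
| DW shells [6]–[8] | Shells of direct sums and inverses; shell separation | Generalized Nyquist criterion along a homotopy |
| Quadratic constraints [9], [10] | A multiplier for each condition; matrix inequalities for both sides | A stability theorem for quadratic constraints |
| Appendix A | One norm estimate and one scalar identity | Intermediate value theorem and Taylor's formula |

On the axis, Appendix A never forms the phases of $G$ or of $ZG$ and never chooses a frequency-dependent multiplier. Each of a), b), and d) is used once, as a bound on the difference of two real numbers.

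The larger saving is in the last column. A Nyquist proof needs the argument principle and the homotopy invariance of the winding number. A root-tracking proof, as in [11], needs continuity of the roots and must prevent them from entering through infinity. Both keep track of all the unstable zeros. Step 2 follows a single real number, and its complete proof is shorter than the development of either tool.

The frameworks in the table also yield more general criteria, which are not claimed here. For instance, [4] permits open-loop poles on the imaginary axis. Reference [10] restates the conditions as its Proposition III.3 and refers to an appendix for a self-contained proof. That appendix was not available to us, so the entry for [10] describes its main text.

## VI. Conclusions

For stable, proper, real rational open-loop models, the decentralized gain and phase conditions of [5] have a short proof from the definitions. At each frequency, a norm estimate or the power balance rules out an oscillation at every loop gain between zero and one. A minimum modulus argument extends this exclusion to the right half-plane. The second step does not depend on how the axis was cleared, so it applies equally to other frequency-wise tests that keep $I+\tau ZG$ nonsingular on $\Gamma$ for all $\tau\in[0,1]$.

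## Appendix A: Proof of Proposition IV.1

For $\tau\in[0,1]$, let
$$f_\tau(s)=\det\big(I+\tau Z(s)G(s)\big).$$
This is a polynomial in $\tau$ with coefficients in $\mathcal{RH}_\infty$, so it is continuous on the compact set $[0,1]\times\Omega$. By Section III-B, it suffices to show that $f_1$ has no zero in $\Omega$.

**Step 1: No $f_\tau$ vanishes on $\Gamma$.** Since $f_\tau(-j\omega)=\overline{f_\tau(j\omega)}$, we need only consider $\omega\in[0,\infty]$. Suppose that $f_\tau(j\omega)=0$, and evaluate all matrices at $j\omega$.

Choose $u\ne0$ with $u+\tau ZGu=0$, and put $x=-\tau Gu$. Then $u=Zx$, so $x\ne0$ and $\tau>0$. Split $u$ into blocks $u_i\in\mathbb C^2$, and put $v_i=R_i^*u_i$.

If (6) holds, let $\gamma=\max_i\overline\sigma(Y_i)$. Since each $R_i$ is orthogonal,
$$
\|x\|^2=\tau^2\sum_i\|Y_iv_i\|^2\le\gamma^2\|u\|^2\le\gamma^2\,\overline\sigma(Z)^2\|x\|^2<\|x\|^2,
$$
a contradiction.

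If (7) holds, compute $u^*x$ once from $u=Zx$ and once from $x=-\tau Gu$. This gives the power balance
$$
\overline{x^*Zx}+\sum_{i:\,v_i\ne0}\tau\,v_i^*Y_iv_i=0.\tag{8}
$$
By c) and (4), all terms in (8) are nonzero. The first has an argument $\alpha_0\in[-\overline\phi(Z),-\underline\phi(Z)]$, and the others have arguments $\alpha_i\in[\underline\phi(Y_i),\overline\phi(Y_i)]$. Conditions a), b), and d) give, respectively,
$$
\alpha_i-\alpha_0<\pi,\qquad \alpha_0-\alpha_i<\pi,\qquad |\alpha_i-\alpha_k|<\pi\quad(i,k\ge1).
$$
All these arguments therefore lie in an interval of length less than $\pi$. If $\beta$ is its midpoint, every term of (8) has positive real part after multiplication by $e^{-j\beta}$. The terms cannot sum to zero, a contradiction.

**Step 2: $f_1$ does not vanish on $\Omega$.** By Step 1 and compactness, there is $\delta\in(0,1]$ with $|f_\tau(s)|\ge\delta$ on $[0,1]\times\Gamma$. By uniform continuity,
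$$m(\tau)=\min_{s\in\Omega}|f_\tau(s)|$$
is continuous in $\tau$, and $m(0)=1$.

Suppose that $m(1)=0$. By the intermediate value theorem, $m(\tau)=\delta/2$ for some $\tau$. This minimum is attained at a point $s_0\notin\Gamma$, so $\operatorname{Re}s_0>0$. The rational function $f_\tau$ is not constant, because $|f_\tau|\ge\delta$ on $\Gamma$. Hence
$$
f_\tau(s_0+h)=f_\tau(s_0)\big(1+ch^k+O(|h|^{k+1})\big)
$$
for some $c\neq0$ and $k\ge1$. Choose a small $h$ for which $ch^k$ is real and negative. Then $s_0+h\in\Omega$ and $|f_\tau(s_0+h)|<|f_\tau(s_0)|$, which contradicts minimality.

Thus $m(1)>0$, and $G\#Z$ is stable. ∎

## Appendix B: Proof of Corollary IV.2

By (1), $\widetilde{\mathbf Y}_{\rm grid}=\mathbf S^{-1/2}\mathbf B_{\rm r}\mathbf S^{-1/2}\otimes I_2$. Its inverse $Z$ is constant and positive definite, so $Z$ belongs to $\mathcal{RH}_\infty$ and is sectorial with all phases zero. By similarity,
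$$1/\overline\sigma(Z)=\lambda_1(\mathbf S^{-1/2}\mathbf B_{\rm r}\mathbf S^{-1/2})=\lambda_1(\mathbf S^{-1}\mathbf B_{\rm r}).$$
Conditions i) and ii) of the corollary are therefore (6) and (7), and Proposition IV.1 applies. ∎
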